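# Inexact Alternate Minimization without Proximal Terms: Optimality over Large Neighborhoods in Grid Problems with ℓ₀ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ℓ₀-penalized problems with nonnegative solutions on a periodic grid with $n$ nodes and mesh size $h$. The smooth part of the objective is a Dirichlet energy plus a separable, possibly nonconvex loss with Lipschitz derivative. We apply penalty decomposition with exact thresholding, short gradient steps and no proximal term. The final penalty parameter satisfies $1\ll\tau\ll h^{-2}$, and the starting point satisfies a monotonicity condition, which holds for the zero vector. We exclude a set of area $\varepsilon$ of values of the sparsity weight and of a scalar tilt of the loss. For all other values, an exhaustive neighborhood search started at any cluster point, and repeated any number of times, alters at most $\varepsilon n$ indices of the support. The normalized search radius $\delta$ is polynomial in $\varepsilon$ and independent of $n$. For strongly convex losses, each round may examine every support within Hamming distance $\delta n$. The theorem fails if a proximal term of fixed relative weight is added, or if $\tau h^2$ has a finite positive limit.

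**Keywords** Sparse optimization · Alternate minimization · Penalty decomposition · Local search · Free boundary problems

**Mathematics Subject Classification (2020)** 90C26 · 90C30 · 35R35

## 1 Introduction

Let $\mathcal G=(h\mathbb Z/\mathbb Z)^d$ be a periodic grid with $n=h^{-d}$ nodes. We study the problem

$$\min_{x\in\mathbb R^{\mathcal G}} J(x)=f(x)+\eta\,|\operatorname{supp}x|,\qquad f(x)=\|\nabla x\|^2+\frac1n\sum_{i\in\mathcal G}\ell(i,x_i). \tag{1}$$

Here $|S|$ is the fraction of nodes in $S$, so that $|\operatorname{supp}x|=\|x\|_0/n$. The term $\|\nabla x\|^2$ is the discrete Dirichlet energy, and $\ell$ is a possibly nonconvex loss. A quadratic loss gives sparse and smooth signal estimation [4].

The Penalty Decomposition (PD) method of Lu and Zhang [2] duplicates the variables and minimizes alternately over the two copies. Lapucci and Sortino [1] proved that one of the two minimizations can be replaced by a gradient step. They also showed that the proximal term of PALM [3] is not needed: cluster points still satisfy the first-order conditions of [2].

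Those conditions say nothing about the choice of the support. In the strongly convex instances below, each of the $2^n$ supports carries a point that satisfies them. Two questions therefore remain. How good is the support that the method selects? Does the absence of a proximal term affect the answer?

Existing guarantees do not settle these questions. Other analyses of PD [5, 6], and recent methods that attain B-stationarity [7], concern infinitesimal moves. Fornasier and Ward [8] prove that iterative thresholding converges to local minimizers of discrete free-discontinuity functionals, at a fixed discretization. Coordinate-wise minima [9] and swap-inescapable minima [10] resist changes of a prescribed number of indices, and are computed by searching over those changes. Recovery results such as [11] require good restricted conditioning, which (1) lacks on supports of size proportional to $n$.

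We show that, on problem (1), the inexact method already does nearly everything that a search over exponentially many supports could do. Suppose that the final penalty lies in the range $1\ll\tau\ll h^{-2}$. Under Assumption 1, and for most values of two scalar parameters, every cluster point lies in a thin box that exhaustive neighborhood search can never leave (Theorem 1). For strongly convex losses, the search may change $\delta n$ indices per round, with $\delta$ independent of $n$. The box contains an exact minimizer over such a neighborhood. A proximal term of any fixed relative weight destroys this property (Proposition 2). To our knowledge, no guarantee of this kind was available for a thresholding method on these problems.

The cluster point is shown to be close to such a minimizer, and need not be one itself. Moreover, the theorem concerns the algorithm rather than the complexity of (1). Convex quadratic instances with nonnegative data can be solved globally by submodular minimization [12].

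The intuition comes from free boundary theory. Problem (1) discretizes the Alt–Caffarelli functional [13], and the fixed point equation of PD discretizes a singular perturbation of the type studied in [14]. Interfaces on a lattice can be pinned [15, 16], so continuum results do not transfer directly. We borrow the generic stability of order-preserving dynamics [17] and the idea of locating a local minimizer between a subsolution and a supersolution [18]. We also use sup- and inf-convolutions [19, 20] and the Hopf–Cole transformation. The new step turns fixed points of the penalized problem into exact barriers for the discrete ℓ₀ problem.

Section 2 describes the algorithm, and Sect. 3 contains its analysis. Section 4 treats noisy data and signal estimation. Section 5 gives the counterexample for proximal terms and large penalties, and Sect. 6 concludes.

## 2 Inexact Alternate Minimization

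We identify vectors with periodic functions on $h\mathbb Z^d$, and shifts $z$ always belong to $h\mathbb Z^d$. The inner product is $\langle u,v\rangle=n^{-1}\sum_i u(i)v(i)$. All norms are normalized in the same way, and $\|\cdot\|=\|\cdot\|_2$. With $e$ ranging over the $2d$ signed coordinate vectors, put

$$\Delta x(i)=h^{-2}\sum_e\big(x(i+he)-x(i)\big),\qquad |\nabla^+x|^2(i)=h^{-2}\sum_e\big(x(i+he)-x(i)\big)_+^2 .$$

If $Du$ denotes the difference quotient along an edge, then

$$\langle\nabla u,\nabla v\rangle:=n^{-1}\sum_{\text{edges}}Du\,Dv=-\langle\Delta u,v\rangle .$$

In particular, $\|\nabla x\|^2$ is the mean of $|\nabla^+x|^2$. Write $b=-\frac12\partial_s\ell$, where $s$ is the second argument of $\ell$, and let $b(x)$ be the vector with entries $b(i,x_i)$.

The penalty function is

$$q_\tau(x,y)=f(x)+\tau\|x-y\|^2+\eta|\operatorname{supp}y| .$$

It is minimized in $y$ by $H_\theta(x)$, where $\theta=\sqrt{\eta/\tau}$ and $H_\theta$ sets to zero the entries of modulus at most $\theta$. Below, $L$ bounds the Lipschitz constant of $b$.

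**Algorithm 1** Inexact Alternate Minimization

*Input:* $x^0$ and a prescribed sequence $\tau_k>0$, eventually equal to $\tau$.

For $k=0,1,\dots$:

1. Set $\theta_k=\sqrt{\eta/\tau_k}$ and $y^k=H_{\theta_k}(x^k)$.
2. Set $\alpha_k=(4dh^{-2}+L+\tau_k)^{-1}$.
3. Set $x^{k+1}=x^k+\alpha_k\big(\Delta x^k+b(x^k)-\tau_k(x^k-y^k)\big)$.

The gradient of $q_{\tau_k}(\cdot,y)$ is $2/\alpha_k$-Lipschitz, and step 3 is a gradient step with step size $\alpha_k/2$. Each iteration is therefore an iteration of the scheme in [1], applied to a rescaled penalty function for which Armijo's test with parameter at most $1/2$ accepts the unit step. The initial part of the penalty schedule is arbitrary.

**Remark 1** The proximal variant replaces step 1 by

$$y^k\in\arg\min_y\ q_{\tau_k}(x^k,y)+\mu\tau_k\|y-y^{k-1}\|^2 . \tag{2}$$

For $\mu>0$ this is the $y$-update of PALM [3]. Algorithm 1 corresponds to $\mu=0$.

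## 3 Convergence Analysis

We begin with the optimality conditions. Let

$$\operatorname{dist}(x,x')=\|x-x'\|_1+|\operatorname{supp}x\,\triangle\operatorname{supp}x'|,$$

and define two neighborhoods:

$$\mathcal N_\delta(x)=\{x':\|x'-x\|_1\le\delta\},\qquad \mathcal H_\delta(x)=\{x':|\operatorname{supp}x'\triangle\operatorname{supp}x|\le\delta\}.$$

The first places no explicit restriction on the support. The second places no restriction on the nonzero values.

**Definition 1** A point $x$ is an *$\mathcal N_\delta$-minimizer* if it minimizes $J$ on $\mathcal N_\delta(x)$. An *$\mathcal N_\delta$-search* is a sequence in which each term globally minimizes $J$ on the neighborhood $\mathcal N_\delta$ of the preceding term. The same terms are used for $\mathcal H_\delta$.

Minimizers of either kind satisfy the first-order condition of [1, 2]:

$$\Delta x+b(x)=0\quad\text{on }\operatorname{supp}x. \tag{3}$$

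We write $\vee$ and $\wedge$ for the entrywise maximum and minimum. The objective is submodular:

$$J(x\vee x')+J(x\wedge x')\le J(x)+J(x'). \tag{4}$$

Indeed, the separable terms give equality, and the inequality holds edge by edge for the Dirichlet energy.

A descent method may start at an unstable fixed point, so some parameter values must be excluded. We let the loss and the starting point depend on a scalar $t\in[0,1]$. The penalty schedule is the same for all $t$ and $\eta$.

**Assumption 1** The losses $\ell_t$ are defined on $(\mathbb R/\mathbb Z)^d\times\mathbb R$. For some $L>1$ and all $0\le t\le t'\le1$:

- (a) $|b_t(\xi,s)-b_t(\xi',s')|\le L(|\xi-\xi'|+|s-s'|)$;
- (b) $b_t(\xi,s)\ge0$ for $s\le0$, and $b_t(\xi,s)\le0$ for $s\ge L$;
- (c) $b_{t'}-b_t\ge(t'-t)/L$;
- (d) $0\le x^0_t\le L$, and $x_t^0(\cdot+z)\le x^0_{t'}$ whenever $|z|\le(t'-t)/L^2$.

Condition (c) holds for a linear tilt $\ell_t=\ell-2ts/L$. Condition (d) holds for $x_t^0=0$. It also holds for the dilations $x_t^0=\max_{|z|\le t/L^2}x^0(\cdot+z)$ of any $x^0\in[0,L]^{\mathcal G}$. For $0\le s\le L$, the assumption gives

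$$|b_t(\xi,s)|\le L^2,\qquad b_t(\xi,s)\ge t/L-Ls. \tag{5}$$

Assumption 1 is in force throughout this section. Parameters $p=(t,\eta)$ range over $\mathcal P=[0,1]\times[1/L,L]$, and we write

$$p[s]=(t+s,\eta-s),\qquad \theta[s]=\sqrt{(\eta-s)/\tau},\qquad\theta=\theta[0].$$

The letters $c,C$ denote positive constants that depend only on $d$ and $L$.

**Lemma 1** *The iterates lie in $[0,L]^{\mathcal G}$. Every cluster point $(x,y)$ satisfies*

$$\Delta x+b_t(x)=\tau(x-y),\qquad y_i\in\{0,x_i\},\qquad \{x>\theta\}\subseteq\operatorname{supp}y\subseteq\{x\ge\theta\}. \tag{6}$$

*If $t\le t'$, $\eta\ge\eta'$ and $|z|\le(t'-t)/L^2$, then $x^k_{t,\eta}(\cdot+z)\le x^k_{t',\eta'}$ for all $k$.*

*Proof* The map $x^k\mapsto x^{k+1}$ preserves order, because $H_{\theta_k}$ is nondecreasing and $\alpha_k(2dh^{-2}+L+\tau_k)\le1$. By (b), it maps $[0,L]^{\mathcal G}$ into itself.

For the stated parameters, $b_t(\xi+z,s)\le b_{t'}(\xi,s)$. Also, lowering the threshold increases $H_\theta(x)$ when $x\ge0$. The comparison follows from (d) by induction.

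Once $\tau_k=\tau$, each iteration decreases $q_\tau$ by at least $\|x^{k+1}-x^k\|^2/\alpha_k$. Hence $x^{k+1}-x^k\to0$, and (6) follows by taking limits. □

Cluster points for different parameters are separated by an amount that does not depend on $h$ or $\tau$.

**Lemma 2** *Let $s>0$ and $p,p[s]\in\mathcal P$. Let $w$ and $w'$ be any cluster points of $(x^k)$ for $p$ and $p[s]$, respectively.*

- *(i) If $|z|<s/L^2$, then $w(\cdot+z)\le w'$.*
- *(ii) If $w(j)\ge\theta$ and $|i-j|\le s/(3L^2)$, then $w'(i)\ge w(j)+cs^3$.*

*Proof* (i) Put $w_z=w(\cdot+z)$, and let $T$ be the iteration map for $p[s]$ with penalty $\tau$. By (6), (a) and (c), we have $T(w_z)>w_z$ in every entry. Lemma 1, applied along a common subsequence, gives a cluster point $w''\ge w_z$ for $p[s]$. By (6),

$$w''\ge T(w'')\ge T(w_z)>w_z .$$

Thus the run for $p[s]$ lies above $w_z$ at some iteration after the penalty has become constant. It remains there, since $T$ preserves order.

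(ii) Put $R=s/(3L^2)$, $z=j-i$ and $\psi=w'-w_z\ge0$. By (i), $w'\ge w(j)>\theta[s]$ on the ball of radius $R$ around $i$. On this ball $\Delta w'=-b_{t+s}(w')$, while $\Delta w\ge-b_t(w)$ everywhere. Therefore, on the ball,

$$(-\Delta+L)\psi\ge s/L-LR\ge s/(2L).$$

The discrete maximum principle gives

$$\psi\ge \frac{s}{2L(2d+L)}\big(R^2-|\cdot-i|^2\big).$$

Evaluating at $i$ proves the claim. □

For the next two lemmas, fix a sufficiently small $\sigma>0$ and a parameter $p$ with $p[\pm\sigma]\in\mathcal P$. Put

$$\kappa=\sigma/(2L),\qquad \rho=\sigma^4,\qquad m=\sigma^6,\qquad r=\sigma^{18d}.$$

Suppose that

$$\delta^{-1}\le\tau\le\delta h^{-2} \tag{7}$$

for some $\delta\le\sigma^{K_0}$. Then $h\le\delta$, and both $\theta$ and $h/\theta$ are at most $C\delta^{1/2}$.

The symbol $o$ denotes any quantity bounded in modulus by $C\sigma^{-C}\delta^{c}$. We choose $K_0=K_0(d,L)$ so large that each such quantity is smaller than any power of $\sigma$ with which it is compared.

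Let $u$ and $v$ be cluster points of $(x^k)$ for $p[-\sigma]$ and $p[\sigma]$. Their thresholds are $\theta_u=\theta[-\sigma]$ and $\theta_v=\theta[\sigma]$.

**Lemma 3** *There are vectors $\Phi\ge0$ and $\widetilde\Psi$ such that, with $\Psi=\widetilde\Psi_+$,*

$$\Delta\Phi+b_t(\Phi)\ge\kappa\ \text{ on }\{\Phi>0\},\qquad |\nabla^+\Phi|^2\ge\eta+\sigma/4\ \text{ on }\{0<\Phi<m\}, \tag{8}$$

$$\Delta\widetilde\Psi+b_t(\widetilde\Psi)\le-\kappa\ \text{ on }\{\widetilde\Psi>0\}, \tag{9}$$

$$|\nabla^+\widetilde\Psi|^2\le\eta-\sigma/4\quad\text{and}\quad\Delta\widetilde\Psi\le C/\rho\ \text{ on }\{\widetilde\Psi\le0\}, \tag{10}$$

$$\Phi\ge u-\theta_u,\qquad \Psi\le v,\qquad \{u\ge\theta_u\}\subseteq\operatorname{supp}\Phi,\qquad \operatorname{supp}\Psi\subseteq\{v>\theta_v\}. \tag{11}$$

*Moreover, every cluster point $w$ for $p[s]$, with $|s|\le\sigma/2$, satisfies*

$$w\ge\Phi+c\sigma^3\ \text{ on }\operatorname{supp}\Phi,\qquad \Psi\ge w+c\sigma^3\ \text{ on }\{w\ge\theta[s]\}. \tag{12}$$

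*Proof* **Construction.** For $\vartheta>0$, let $F_\vartheta(s)=\vartheta e^{s/\vartheta}$ for $s\le0$ and $F_\vartheta(s)=\vartheta+s$ for $s\ge0$. This function is increasing, convex and 1-Lipschitz, and $\log F_\vartheta'$ is $1/\vartheta$-Lipschitz. It satisfies

$$F_\vartheta\ge\vartheta F_\vartheta',\qquad F_\vartheta(s+s')-F_\vartheta(s)\le\vartheta F'_\vartheta(s)\big(e^{s'/\vartheta}-1\big). \tag{13}$$

Put $\theta_1=(1-\delta^{1/4})\theta_u$, $\theta_2=(1+\delta^{1/4})\theta_v$ and $\tilde u=u-L^2/\tau$. Define

$$U=F_{\theta_1}^{-1}(\tilde u),\qquad V=F_{\theta_2}^{-1}(v),$$

with $U=-\infty$ where $\tilde u\le0$. By (5) and (6),

$$\Delta v\le(\tau+L)v-\sigma/L. \tag{14}$$

At a minimum point of $v$, this gives $v\ge\sigma/(L(\tau+L))$. Thus $V$ is finite and $V\ge-o$.

Let $Q_a(z)=a(\rho^2-|z|^2)/(2\rho)$ and $a_\pm=\sqrt{\eta\pm\sigma/2}$. Set

$$\Phi(i)=\Big(\max_{|z|\le2\rho}\big[U(i+z)+Q_{a_+}(z)\big]\Big)_+,\qquad \widetilde\Psi(i)=\min_{|z|\le2\rho}\big[V(i+z)-Q_{a_-}(z)\big].$$

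For $a=a_\pm$ and $|z|\le3\rho$, write

$$d_e=Q_a(z)-Q_a(z+he)=(a/\rho)\big(h\,z\cdot e+h^2/2\big).$$

Then $|d_e|\le Ch$. For $\vartheta\in\{\theta_1,\theta_2\}$, Taylor's formula gives

$$\vartheta^2h^{-2}\sum_e\big(\exp(\pm d_e/\vartheta)-1\big)=a^2|z|^2/\rho^2+o. \tag{15}$$

**Proof of (8).** Here $a=a_+$. Suppose that $\Phi(i)>0$, let $z$ attain the maximum, and put $j=i+z$. We claim that $u(j)\ge\theta_u$, and that $\tilde u\ge\theta_1$ at $j$ and its neighbors.

If $|z|\ge3\rho/2$, then $u(j)\ge U(j)\ge c\rho$. By (6) and $u\ge0$, all neighbors of a node with $u\le\theta_u$ have values at most $C\theta_u<c\rho$. Hence $u>\theta_u$ at $j$ and its neighbors. The claim follows because $L^2/\tau\le\theta_u-\theta_1$.

If $|z|<3\rho/2$, maximality gives $U(j+he)\le U(j)+d_e$ for all $e$. Suppose that $u(j)<\theta_u$. Then $Q_a(z)>-\theta_u$, so $a^2|z|^2/\rho^2\le a^2+o$. Also, (5) and (6) give $\Delta\tilde u(j)\ge\tau\tilde u(j)$. By (13) and (15),

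$$\tau\theta_1F'_{\theta_1}(U(j))\le\Delta\tilde u(j)\le\theta_1^{-1}F'_{\theta_1}(U(j))\,(a^2+o).$$

This yields $\eta+\sigma\le\eta+\sigma/2+o$, a contradiction. So $u(j)\ge\theta_u$.

Each difference $u(j+he)-u(j)$ is at most $Ch$, and their sum is at least $-L^2h^2$. Each is therefore at least $-Ch$. Since $Ch+L^2/\tau\le\theta_u-\theta_1$, the claim follows in this case too.

Using the same shift $z$ at the neighbors of $i$, we obtain

$$\Delta\Phi(i)\ge\Delta U(j)=\Delta u(j)\ge-b_{t-\sigma}(j,u(j)).$$

Since $|i-j|+|\Phi(i)-u(j)|\le C\rho$, conditions (a) and (c) give the first part of (8).

Suppose also that $\Phi(i)<m$. Then $Q_a(z)<m$, because $U(j)\ge0$. Whenever $z\cdot e>0$, the shift $z-he$ is admissible at $i+he$, so

$$\Phi(i+he)-\Phi(i)\ge(a/\rho)\big(h\,z\cdot e-h^2/2\big).$$

Thus

$$|\nabla^+\Phi|^2(i)\ge a^2|z|^2/\rho^2-o\ge a^2-2am/\rho-o\ge\eta+\sigma/4 .$$

**Proof of (9).** Now $a=a_-$. Suppose that $\widetilde\Psi(i)>0$, let $z$ attain the minimum, and put $j=i+z$. We claim that $v(j)>\theta_v$.

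Otherwise $V(j)\le-c\delta^{1/4}\theta_v$, and positivity of $\widetilde\Psi(i)$ forces $|z|>\rho$. Let $z'$ minimize $V(i+\cdot)-Q_a$ over all of $h\mathbb Z^d$, taking $z'=z$ if possible, and put $j'=i+z'$. If $z'\ne z$, then $|z'|>2\rho\ge|z|$, and hence $V(j')<V(j)$. In either case, using $V\ge-o$,

$$V(j')\le-c\delta^{1/4}\theta_v,\qquad \rho<|z'|\le3\rho .$$

With $d_e$ computed at $z'$, minimality gives $V(j'+he)\ge V(j')-d_e$. The right side is negative, since $h\le C\delta^{1/2}\theta_v$. Hence $v(j'+he)\ge v(j')\exp(-d_e/\theta_2)$. Now (14) and (15) give

$$\eta-\sigma/2-o\le(\tau+L)\theta_2^2=\eta-\sigma+o,$$

a contradiction.

It follows that $\Delta v(j)=-b_{t+\sigma}(j,v(j))$. The function $F_{\theta_2}^{-1}$ is concave, and its derivative at $v(j)$ is $1+o$. Therefore

$$\Delta\widetilde\Psi(i)\le\Delta V(j)\le-b_{t+\sigma}(j,v(j))+o .$$

Since $|i-j|+|\widetilde\Psi(i)-v(j)|\le C\rho$, this proves (9).

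**Proof of (10).** If $\widetilde\Psi(i)\le0$, a minimizing shift satisfies $Q_a(z)\ge-o$, so $|z|\le\rho+o$. All shifts $z-he$ are then admissible, and

$$\widetilde\Psi(i+he)-\widetilde\Psi(i)\le d_{-e}.$$

Summing gives $\Delta\widetilde\Psi(i)\le da/\rho$. Summing the squared positive parts gives $|\nabla^+\widetilde\Psi|^2(i)\le a^2+o$.

**Proof of (11) and (12).** The choice $z=0$ gives (11).

If $\Phi(i)>0$, we found $j$ with $|i-j|\le2\rho$, $u(j)\ge\theta_u$ and $\Phi(i)\le u(j)+C\rho$. Lemma 2(ii) gives $w(i)\ge u(j)+c\sigma^3$.

If $w(i)\ge\theta[s]$, the same lemma gives $v\ge w(i)+c\sigma^3$ within distance $2\rho$ of $i$. Hence $\widetilde\Psi(i)\ge w(i)+c\sigma^3-C\rho$. Since $\rho=\sigma^4$, both parts of (12) follow. □

Next we show that crossing either barrier increases the original objective, up to a small lattice error.

**Lemma 4** *Let $\psi\ge0$ and $\|\psi\|_1\le2r$. Then*

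$$J(\Phi-\psi)-J(\Phi)\ge c\sigma\big(\|\nabla\psi\|^2+\operatorname{dist}(\Phi-\psi,\Phi)\big)-o\qquad\text{if }\psi\le\Phi, \tag{16}$$

$$J(\Psi+\psi)-J(\Psi)\ge c\sigma\big(\|\nabla\psi\|^2+\operatorname{dist}(\Psi+\psi,\Psi)\big)-o. \tag{17}$$

*Proof* We use the Gagliardo–Nirenberg inequality [21] on the torus:

$$\|\psi\|_\gamma^\gamma\le C\big(\|\nabla\psi\|^2+\|\psi\|_1^2\big)\|\psi\|_1^{2/d},\qquad\gamma=2+2/d .$$

Multilinear interpolation transfers it to the grid with a constant independent of $h$. By the choice of $m$ and $r$,

$$E:=\langle1+\psi^2,\mathbf 1_{\{\psi\ge m\}}\rangle\le2m^{-\gamma}\|\psi\|_\gamma^\gamma\le\sigma^{10}\big(\|\nabla\psi\|^2+\|\psi\|_1\big). \tag{18}$$

In particular, $\|\psi\|^2\le m\|\psi\|_1+E$.

Put $\lambda=\sqrt h$. For a vector $w\ge0$, call a node *exceptional* if $w$ vanishes there and exceeds $\lambda$ at a neighbor. At such a node $|\nabla^+w|^2\ge1/h$. The fraction of exceptional nodes is therefore at most $h\|\nabla w\|^2$.

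**Proof of (16).** Let $w=\Phi-\psi$ and $Z=\{w=0<\Phi\}$. Expanding $f$ and using (8),

$$J(w)-J(\Phi)\ge\|\nabla\psi\|^2+2\kappa\|\psi\|_1-L\|\psi\|^2-\eta|Z|. \tag{19}$$

By (12), $\Phi\le L$. Hence $-\Delta\Phi\le L^2$ on $\operatorname{supp}\Phi$, and $\|\nabla\Phi\|^2\le L^3$.

On each edge choose $\chi\in[0,1]$ with $D(w\wedge\lambda)=\chi\,Dw$, taking $\chi=1$ when $w\le\lambda$ at both ends. Since $(D\Phi)^2\le(D\psi)^2+2D\Phi\,Dw$,

$$\frac1n\sum_{\text{edges}}\chi(D\Phi)^2\le\|\nabla\psi\|^2-2\langle\Delta\Phi,w\wedge\lambda\rangle\le\|\nabla\psi\|^2+2L^2\lambda .$$

Consider a node of $Z_1=Z\cap\{\Phi<m\}$ that is not exceptional for $w$. All its edges have $\chi=1$. By (8), the edges along which $\Phi$ increases from this node contribute at least $\eta+\sigma/4$ to the sum. No edge is counted for two nodes. Thus

$$(\eta+\sigma/4)\big(|Z_1|-h\|\nabla w\|^2\big)\le\|\nabla\psi\|^2+o .$$

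We also have $|Z|\le|Z_1|+E$ and $\|\nabla w\|^2\le2L^3+2\|\nabla\psi\|^2$. Together with (18), these give

$$(\eta+\sigma/8)|Z|\le(1-c\sigma)\|\nabla\psi\|^2+C\sigma^{10}\|\psi\|_1+o .$$

Substitution in (19) proves (16).

**Proof of (17).** Let $Y=\{\psi>0=\Psi\}$ and $N=\widetilde\Psi\wedge0$, so that $\Psi=\widetilde\Psi-N$. Expanding $f$ and using (9) and (10),

$$J(\Psi+\psi)-J(\Psi)\ge\|\nabla\psi\|^2+\eta|Y|+2\kappa\|\psi\|_1-L\|\psi\|^2-\frac C\rho\langle\mathbf 1_Y,\psi\rangle-2\langle\nabla N,\nabla\psi\rangle. \tag{20}$$

Split $\psi=\psi_0+\psi_1$, with $\psi_0=\psi\wedge\lambda$. The vector $\Delta N$ has mean zero and is at most $C/\rho$ everywhere. Hence $\|\Delta N\|_1\le C/\rho$, and

$$|\langle\nabla N,\nabla\psi_0\rangle|\le C\lambda/\rho=o .$$

For $\psi_1$, assign each edge with $DN\ne0$ to the endpoint where $N$ is smaller. The edge contributes only if this endpoint lies in $Y$ or is exceptional for $\psi$. By (10), $|\nabla^+N|^2\le\eta-\sigma/4$ everywhere. The Cauchy–Schwarz inequality gives

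$$2\langle\nabla N,\nabla\psi_1\rangle\le2\sqrt{\eta-\sigma/4}\,\big(|Y|+h\|\nabla\psi\|^2\big)^{1/2}\|\nabla\psi\|\le(1-c\sigma)\big(\|\nabla\psi\|^2+\eta|Y|\big).$$

Finally,

$$\rho^{-1}\langle\mathbf 1_Y,\psi\rangle\le\sigma^2|Y|+\sigma^{-4}E .$$

Substituting these bounds and (18) in (20) proves (17). □

The main result follows by removing the lattice error and showing that the two barriers are usually close.

**Theorem 1** *Under Assumption 1, there is $K=K(d,L)$ with the following property. Let $0<\varepsilon\le1/2$ and $\delta=\varepsilon^K$, and suppose that $\delta^{-1}\le\tau\le\delta h^{-2}$. Then there is a set $\mathcal E\subset\mathcal P$ of area at most $\varepsilon$ such that, for $(t,\eta)\in\mathcal P\setminus\mathcal E$, every cluster point $(\bar x,\bar y)$ of Algorithm 1 satisfies the following.*

- *(i) Every term $w$ of every $\mathcal N_\delta$-search started at $\bar y$ has $\operatorname{dist}(w,\bar y)\le\varepsilon$ and $J(w)\ge q_\tau(\bar x,\bar y)-\varepsilon$.*
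- *(ii) There is an $\mathcal N_\delta$-minimizer $x^\star$ with $\operatorname{dist}(x^\star,\bar y)\le\varepsilon$ and $|J(x^\star)-q_\tau(\bar x,\bar y)|\le\varepsilon$.*
- *(iii) If $\ell_t(\xi,s)-s^2/L$ is convex in $s$ for every $\xi$, then (i) and (ii) also hold with $\mathcal H_\delta$ in place of $\mathcal N_\delta$.*

*Proof* Take $\sigma=c_0\varepsilon^2$, with $c_0=c_0(d,L)$ small. Then take $K$ so large that $\delta\le\min\{\sigma^{K_0},r^2/(9L^2)\}$. Consider parameters $p$ with $p[-2\sigma],p[\sigma]\in\mathcal P$. This discards area at most $C\sigma$.

**Step 1: exact barriers.** Among the minimizers of $J$ on

$$\{w:0\le w\le\Phi,\ \|\Phi-w\|_1\le2r\},$$

choose $\Phi^\star$ with least 1-norm. Among the minimizers on

$$\{w:w\ge\Psi,\ \|w-\Psi\|_1\le2r\},$$

choose $\Psi^\star$ with greatest 1-norm. Both exist by compactness and lower semicontinuity. Lemma 4 gives

$$\operatorname{dist}(\Phi^\star,\Phi)+\operatorname{dist}(\Psi^\star,\Psi)=o\le r.$$

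The extremal choices therefore imply

$$\begin{aligned}J(w)&>J(\Phi^\star)&&\text{if }0\le w\le\Phi^\star\text{ and }0<\|w-\Phi^\star\|_1\le r,\\ J(w)&>J(\Psi^\star)&&\text{if }w\ge\Psi^\star\text{ and }0<\|w-\Psi^\star\|_1\le r.\end{aligned} \tag{21}$$

By (6) and (12) with $s=0$, we have $\Phi\le\bar y\le\Psi$. Hence $\bar y$ lies in the box $B=\{x:\Phi^\star\le x\le\Psi^\star\}$.

**Step 2: an $\mathcal N_\delta$-search cannot leave $B$.** Let $x\in B$, and let $x'$ minimize $J$ on $\mathcal N_\delta(x)$. Then $x'\ge0$, since otherwise its positive part would be a strictly better point of the same neighborhood.

The vector $x'\vee\Phi^\star$ also belongs to $\mathcal N_\delta(x)$. By (4), $w=x'\wedge\Phi^\star$ satisfies $J(w)\le J(\Phi^\star)$. Moreover,

$$\|w-\Phi^\star\|_1\le\|x'-x\|_1\le r .$$

Now (21) gives $w=\Phi^\star$, that is, $x'\ge\Phi^\star$. Exchanging $\vee$ and $\wedge$ shows that $x'\le\Psi^\star$.

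**Step 3: the same holds for $\mathcal H_\delta$ in case (iii).** For $S\subseteq\mathcal G$, the minimizer of $f$ over vectors vanishing outside $S$ is positive on $S$. Otherwise, at a nonpositive minimum in $S$ we would have $\Delta x\ge0$ and $b_t(x)>0$, contrary to stationarity. Hence $J$ attains its minimum on $\mathcal H_\delta(x)$, and every minimizer $x'$ is nonnegative.

If $x\in B$, then $x'\vee\Phi^\star\in\mathcal H_\delta(x)$. As before, $w=x'\wedge\Phi^\star$ satisfies $J(w)\le J(\Phi^\star)$. Also $w\in\mathcal H_\delta(\Phi^\star)$, so $f(w)\le f(\Phi^\star)+\eta\delta$.

Suppose that $\|w-\Phi^\star\|_1>r$. Let $w'$ be the point of the segment from $\Phi^\star$ to $w$ with $\|w'-\Phi^\star\|_1=r/2$. Strong convexity and $\|\cdot\|\ge\|\cdot\|_1$ give

$$J(w')\le J(\Phi^\star)+2\eta\delta-\frac{r^2}{4L}<J(\Phi^\star),$$

contradicting (21). Thus $\|w-\Phi^\star\|_1\le r$, and (21) gives $w=\Phi^\star$. The same argument applies to $x'\wedge\Psi^\star$ and $x'\vee\Psi^\star$. Hence $x'\in B$.

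**Step 4: $B$ is thin for most parameters.** Define

$$M(p)=\limsup_k\big(\|x^k_p\|_1+|\operatorname{supp}y_p^k|\big).$$

By Lemma 1, $M$ takes values in $[0,L+1]$ and is monotone in each parameter. In particular, it is Lebesgue measurable. The nonzero entries of $y^k$ eventually exceed $\theta$, so $M(p)$ is the largest value of $\|x\|_1+|\operatorname{supp}y|$ at a cluster point.

Let $(u,y_u)$ and $(v,y_v)$ be the cluster points used to construct the barriers. Lemma 2(i) and (6) give

$$\|u\|_1+|\operatorname{supp}y_u|\ge M(p[-2\sigma]).$$

By (11), the diameter of $B$ with respect to $\operatorname{dist}$ therefore satisfies

$$\operatorname{diam}B\le\operatorname{dist}(\Phi,\Psi)+o\le M(p[\sigma])-M(p[-2\sigma])+o .$$

The difference on the right is nonnegative. Its integral in $p$ is at most $C\sigma$, since it compares integrals of $M$ over two rectangles whose symmetric difference has area at most $C\sigma$.

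Fix a small $c_1=c_1(d,L)$. If $c_0$ is small enough, Markov's inequality shows that $\operatorname{diam}B\le c_1\varepsilon$ outside a set $\mathcal E$ of area at most $\varepsilon$. We include in $\mathcal E$ the parameters discarded at the start.

**Step 5: objective values.** Let $x^\star$ minimize $J$ on $B$. By Steps 2 and 3, it is an $\mathcal N_\delta$-minimizer, and in case (iii) an $\mathcal H_\delta$-minimizer. It satisfies (3), so $x^\star\le L$ by the maximum principle.

Put $W(i,s)=s\,b_t(i,s)+\ell_t(i,s)$. Taking the inner product of (3) with $x^\star$, and of (6) with $\bar x$, gives

$$J(x^\star)=\frac1n\sum_iW(i,x_i^\star)+\eta|\operatorname{supp}x^\star|,\qquad q_\tau(\bar x,\bar y)=\frac1n\sum_iW(i,\bar x_i)+\eta|\operatorname{supp}\bar y| .$$

The function $W(i,\cdot)$ is $C$-Lipschitz on $[0,L]$, and $\|\bar x-\bar y\|_1\le\theta$. The two values thus differ by at most $C(c_1\varepsilon+\theta)\le\varepsilon$.

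Every term of the search lies in $B$ and has value at least $J(x^\star)$. All three statements follow. □

The reference value $q_\tau(\bar x,\bar y)$ is nearly attained in the original problem, since $J((\bar x-\theta)_+)\le q_\tau(\bar x,\bar y)+C\theta$.

## 4 Applications

Assumption 1 requires the loss to vary regularly in space. We first show that the result tolerates rough perturbations of the data. We then remove the auxiliary parameter $t$ for least squares estimation.

### 4.1 Noisy Data

**Proposition 1** *In the setting of Theorem 1, with a larger $K$ if necessary, suppose that $\tau_k\le\tau$ for all $k$ and that $(t,\eta)\in\mathcal P\setminus\mathcal E$. Let $\zeta\in\mathbb R^{\mathcal G}$ satisfy $b_t(i,s)+\zeta_i>0$ for all $i$ and all $s\le0$. Suppose that $\varphi=(I-\Delta)^{-1}\zeta$ satisfies*

$$\sqrt\tau\,\|\varphi\|_\infty+\|\nabla\varphi\|\le\delta. \tag{22}$$

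*Replace $f$ by $f-2\langle\zeta,\cdot\rangle$ in both the problem and the algorithm. Then conclusions (i)–(iii) hold, with the estimates on objective values omitted.*

*Proof* Put $\omega=\|\varphi\|_\infty$, and let $w_\pm^k$ be the unperturbed runs for $p[\pm\sigma/2]$. Their thresholds $\theta_k^\pm$ differ from $\theta_k$ by at least $c\sigma/\sqrt\tau>2\omega$. Let $R_\theta(s)=s-H_\theta(s)$. For $w\ge0$ and $0\le s\le2\omega$, it follows that

$$R_{\theta_k}(w+s)\ge R_{\theta_k^+}(w),\qquad R_{\theta_k}(w-s)\le R_{\theta_k^-}(w).$$

Also, $\Delta\varphi+\zeta=\varphi$ and $(1+2L)\omega\le\sigma/(2L)$. The perturbed iteration preserves order and nonnegativity, so induction gives

$$w_-^k+\varphi-\omega\le x^k\le w_+^k+\varphi+\omega .$$

Along a common subsequence, we obtain unperturbed cluster points $w_\pm$ with $w_--2\omega\le\bar x\le w_++2\omega$.

On $\operatorname{supp}\Phi$, (12) gives $\bar x>\max\{\Phi,\theta\}$. On $\operatorname{supp}\bar y$ we have $w_+\ge\theta[\sigma/2]$, so (12) gives $\Psi\ge\bar x$. Hence $\Phi\le\bar y\le\Psi$.

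Finally,

$$|\langle\zeta,\psi\rangle|\le\omega\|\psi\|_1+\|\nabla\varphi\|\,\|\nabla\psi\| .$$

By Young's inequality, Lemma 4 remains true for the perturbed objective. Steps 1–4 of the proof of Theorem 1 now apply, and a minimizer of the perturbed objective on $B$ provides $x^\star$. □

### 4.2 Sparse and Smooth Signal Estimation

Let $g$ be a positive Lipschitz function on the torus. Suppose that the observations $\hat g_i$ are independent, positive and uniformly bounded, with means $g(i)$. Their variance need not decrease with $h$. For fixed $\beta>0$, consider the following periodic version of the estimator in [4]:

$$\min_x\ \|\nabla x\|^2+\beta\|x-\hat g\|^2+\eta|\operatorname{supp}x|. \tag{23}$$

**Corollary 1** *Fix a compact interval $\mathcal I\subset(0,\infty)$ and $\varepsilon\in(0,1/2]$. Run Algorithm 1 on (23) from $x^0=0$, with a sufficiently large constant $L$ and $\tau_k\le\tau$. Let $h\to0$, with $\tau\to\infty$ and $\tau\le h^{-1/2}$.*

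*There is $\delta>0$, independent of $h$, such that the following holds with probability tending to one. For all $\eta\in\mathcal I$ outside a set of length $\varepsilon$, every cluster point $\bar y$ is within distance $\varepsilon$ of an $\mathcal H_\delta$-minimizer of (23). Every $\mathcal H_\delta$-search started at $\bar y$ remains within distance $\varepsilon$ of $\bar y$.*

*Proof* The family $\ell_t(\xi,s)=\beta(s-e^tg(\xi))^2$ satisfies Assumption 1 and the hypothesis of Theorem 1(iii) for large $L$. We also take $L$ so large that $e^{2t}\mathcal I\subset[1/L,L]$ for all $t\in[0,1]$. Put $\zeta=\beta(\hat g-g)$.

The run with parameters $(t,e^{2t}\eta)$ and perturbation $e^t\zeta$ is $e^t$ times the run on (23). The same scaling relates their $\mathcal H_\delta$-searches and minimizers. By Fubini's theorem, for all $\eta\in\mathcal I$ outside a set of length $\varepsilon$, there is $t$ with $(t,e^{2t}\eta)\notin\mathcal E$.

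It remains to check (22). The matrix $A=(I-\Delta)^{-1}$ is diagonal in the Fourier basis, which gives

$$\sum_jA_{ij}^2\le A_{ii}\le h\sum_{k\in\mathbb Z}(1+16k^2)^{-1}=O(h).$$

Hoeffding's inequality and a union bound give $\|A\zeta\|_\infty=O(\sqrt{h\log n})$ with probability tending to one. Moreover,

$$\mathbb E\|\nabla A\zeta\|^2\le\mathbb E\langle\zeta,A\zeta\rangle=O(h).$$

Thus (22) holds for all the perturbations $e^t\zeta$ with probability tending to one, and Proposition 1 applies. □

## 5 The Effect of Proximal Terms

Theorem 1 needs both the absence of a proximal term and the smallness of $\tau h^2$. One example shows this in every dimension.

**Proposition 2** *Let $\ell_t(\xi,s)=(s-e^t)^2$ and $L=20$. Use the update (2), with fixed $\mu\ge0$ and constant penalty $\tau$. Let $h\to0$, with $\tau\to\infty$ and $\tau h^2\to\gamma\in[0,\infty)$. Suppose that $\mu+\gamma>0$.*

*There are starting pairs $(x_t^0,y_t^{-1})$ satisfying Assumption 1, and a fixed set $\mathcal R\subset\mathcal P$ of positive area, with the following property. For every fixed $\delta>0$, all sufficiently small $h$ and all $(t,\eta)\in\mathcal R$, the iterates are constant. Their $y$-component is at distance at least $1/3$ from every $\mathcal N_\delta$-minimizer.*

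*Proof* Write $g=e^t$. We first show that, for small $h$, every $\mathcal N_\delta$-minimizer $x$ is constant.

By (3), $x$ is positive on its support, and $\|\nabla x\|^2=\langle g-x,x\rangle\le g^2$. A translate $x'=x(\cdot+he)$ has the same objective value, and $\|x'-x\|_1\le hg<\delta/2$. By (4), $x\vee x'$ also minimizes $J$ on $\mathcal N_\delta(x)$. It lies in the interior of this neighborhood, so it satisfies (3).

Hence $\psi=(x'-x)_+$ solves $\Delta\psi=\psi$ on $\operatorname{supp}x$. Suppose that $x\ne0$, and let $i$ be a maximum point of $x$. Then $\psi(i)=0$, so $\psi$ vanishes at all neighbors of $i$. In particular, $x(i)\le x(i-he)$. Since $e$ is arbitrary, every neighbor of a maximum point is a maximum point. Thus $x$ is constant.

We now construct fixed points with nontrivial support. Let $w_t=1/4+t/16$, and let $S_t$ be the stripe $\{i:|i_1|\le w_t\}$ on the torus. Define

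$$(-\Delta+1+\tau\mathbf 1_{S_t^c})\,x_t^0=g,\qquad y_t^{-1}=x_t^0\mathbf 1_{S_t}.$$

The maximum principle gives $g/(1+\tau)<x^0_t<g$ and Assumption 1(d).

Define $\nu_0,\nu>0$ by $2(\cosh\nu_0-1)=h^2$ and $2(\cosh\nu-1)=(1+\tau)h^2$. Inside and outside the stripe, respectively, $x_t^0$ has the forms

$$g-A_0\cosh(\nu_0i_1/h),\qquad \frac g{1+\tau}+A_1\cosh\big(\nu(i_1-\tfrac12)/h\big),$$

with $A_0,A_1>0$. Each formula remains valid on the first layer of the other region.

Let $x_{\rm in}$ be the minimum on $S_t$, and $x_{\rm out}$ the maximum outside it. They occur on adjacent layers. With $D=(x_{\rm in}-x_{\rm out})/h$, the two formulas give, uniformly in $t$ as $h\to0$,

$$D=(g-x_{\rm in})(\tanh w_t+o(1)),\qquad hD=\Big(x_{\rm in}-\frac g{1+\tau}\Big)(1-e^{-\nu})(1+o(1)).$$

Put $a_t=g\tanh w_t$ and $\nu_*=\lim\nu$. Since $1-e^{-\nu}=e^{-\nu/2}h\sqrt{1+\tau}$, we obtain

$$\tau x_{\rm in}^2\to a_t^2e^{\nu_*},\qquad \tau x_{\rm out}^2\to a_t^2e^{-\nu_*}.$$

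The update (2) keeps an entry of $(x^k+\mu y^{k-1})/(1+\mu)$ if its square exceeds $\eta/(\tau(1+\mu))$, and sets it to zero if its square is smaller. The starting pair is therefore a fixed point whenever

$$\frac{\tau x_{\rm out}^2}{1+\mu}<\eta<(1+\mu)\tau x_{\rm in}^2 .$$

Let $\Lambda=(1+\mu)e^{\nu_*}$. The hypothesis $\mu+\gamma>0$ means that $\Lambda>1$. For small $h$, the last inequalities hold throughout

$$\mathcal R=\{(t,\eta)\in\mathcal P:\ \Lambda^{-1/2}\le\eta/a_t^2\le\Lambda^{1/2}\}.$$

This set has positive area, because $1/20<a_t^2<20$. Finally, $|S_t|\to2w_t\in[1/2,5/8]$, whereas a constant vector has empty or full support. □

In this example, a stripe is frozen for an interval of weights whose endpoints have limiting ratio $\Lambda^2$. The interval collapses exactly when $\mu=\gamma=0$. In that case, Theorem 1 shows that the same points $x_t^0$ lead to almost empty or almost full supports for all but a vanishing set of parameters.

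## 6 Conclusions

For the grid problems considered here, inexact alternate minimization gives much more than first-order stationarity. If $1\ll\tau\ll h^{-2}$, then for most parameters its output is essentially unchanged by repeated exhaustive search over neighborhoods of fixed normalized radius. A proximal term of fixed relative weight can prevent this, and so can a penalty of order $h^{-2}$. This gives a rigorous reason, in terms of solution quality, for the choice made in [1] to omit the proximal term.

The proof uses nonnegativity, translations of the grid and an order-preserving iteration. It does not cover sign-changing solutions, general graphs, long line search steps or penalty schedules chosen adaptively during the run. We have not tried to optimize the exponent $K$.
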